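# Quantum metrology below linear overhead with few-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive single-qubit measurements are known to reach the multi-parameter quantum Cramér–Rao bound of any $n$-qubit pure state within a factor $4n$. We show that measuring one block of $r$ qubits jointly, using at most $r-1$ two-qubit gates, lowers this overhead to $2\lceil n/r\rceil$ for every state and every parameterization. One measurement on $O(\log n)$ qubits therefore gives overhead $O(n/\log n)$. On $N$ sites of arbitrary dimension, single-site measurements give overhead $2N$. Without entangling gates we obtain overhead $n+1$, together with a bound on every eigenvalue of the Fisher information. This bound makes the average overhead sublinear for superpolynomially many parameters, and constant for exponentially many. Finally, we prove that some models force an overhead polynomial in $n/(r+\log n)$. A constant overhead for all pure-state models is thus possible exactly when $r=\Theta(n)$.

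---

*Introduction.—* The precision of a quantum sensor depends on how its state is read out. The quantum Cramér–Rao bound (CRB) limits every readout [1], and for one parameter encoded in a pure state, local measurements with classical feed-forward attain it [2]. With many parameters a factor of two can be unavoidable [3], and global measurements achieve that factor [4]. Random Clifford circuits [5] and shallow random circuits [6,7] also lose only a constant, but they apply entangling gates across the whole register.

Mao, Chen, Huang, Preskill and Zhou [8] studied readouts in which at most $O(\log n)$ qubits are measured jointly and the rest individually. By converting state certification protocols [9–11] into estimation protocols, they obtained constant overhead for Haar-typical states and overhead $4n$ for all pure states. To our knowledge, $4n$ is the best previous guarantee for all states in this setting. It does not improve with the size of the joint measurement or with the number of parameters, and Ref. [8] identifies an obstruction to extending its proof to qudits. This leads to the following question:

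> *Can few-qubit measurements read out every pure state with less than linear overhead?*

We show that they can. Our first protocol makes one joint measurement on $r$ qubits and has overhead $2\lceil n/r\rceil$. It also applies to qudits, with no dependence on their dimension. Our second protocol uses only single-qubit measurements. Its overhead is $n+1$ in the worst direction, and we prove that few directions can be that bad. We complement both with a lower bound for every block size.

*Quantum metrology.—* Let $\psi(\theta)$, $\theta\in\mathbb R^m$, be a smooth family of pure states. As in Ref. [8], we work at a known point $\theta^0$, and the measurement may depend on $\psi=\psi(\theta^0)$. For outcome probabilities $p_z(\theta)$, the classical Fisher information (CFI) and quantum Fisher information (QFI) matrices are

$$
I_{ij}=\sum_{z:\,p_z>0}\frac{\partial_ip_z\,\partial_jp_z}{p_z},\qquad
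J_{ij}=4\,\mathrm{Re}\,\langle\partial_i\psi|\big(1-|\psi\rangle\langle\psi|\big)|\partial_j\psi\rangle .
$$

The best locally unbiased estimator has mean squared error matrix $I^{-1}$, and the quantum CRB says $I\preceq J$. We assume $J\succ0$.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $J^{-1/2}IJ^{-1/2}$. The *overhead* and the *average overhead* are

$$
\Lambda=\frac1{\lambda_1},\qquad \bar\Lambda=\frac1m\mathrm{Tr}(JI^{-1})=\frac1m\sum_j\frac1{\lambda_j}.
$$

Thus $\Lambda$ is the least number with $I^{-1}\preceq\Lambda J^{-1}$, and $1\le\bar\Lambda\le\Lambda$. The average overhead compares the asymptotic infidelity of the estimated state with its quantum CRB value.

An *$r$-protocol* measures the qubits of one copy in sequence, each once. The next qubit and its measurement may depend on earlier outcomes and on a recorded random seed. In at most one step, up to $r$ qubits may be measured jointly. Throughout, $\log$ has base two.

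*Relation to quantum state certification.—* The bound $4n$ rests on the test of Gupta, He and O'Donnell [10]. That test selects a qubit, measures the preceding qubits, and measures the following ones in a basis that does not distinguish the two branches of the selected qubit. Such bases exist for any two states [2,10,12]. A telescoping sum over the $n$ choices of qubit gives the linear cost. We use both of these ingredients.

Selecting a block would shorten the sum to $n/r$ terms. However, a block has $2^r$ branches, and local measurements cannot in general leave all of them undistinguished. We instead choose a basis in which the branches have equal weight, and pair them at random. The block measurement reveals the pair while making its two members interfere. The rest of the register then has only two branches to protect.

Two independent samples have mean squared difference equal to twice the variance. For this reason, pairing loses only a factor of two, however many branches there are. Measurements in paired bases are familiar from the hidden matching problem [13], and bases with equally likely outcomes are used for verification in Ref. [14].

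*Protocols.—* The pairing construction gives our main result.

**Theorem 1 (Pairing protocol; informal).** *For every $n$-qubit pure state and every $1\le r\le n$, there is an $r$-protocol using at most $r-1$ two-qubit gates such that, for every parameterization,*

$$
I^{-1}\preceq 2\lceil n/r\rceil\,J^{-1}.
$$

*On $N$ sites of arbitrary finite dimensions, adaptive single-site measurements achieve $I^{-1}\preceq2NJ^{-1}$.*

Theorem S2 in Appendix B is the formal version. Unlike the random Clifford measurement in Ref. [8], our joint measurement depends on $\psi$, and its outcome is fed forward.

The construction also certifies any $N$-site pure state with certification gap $2N$ (Corollary S4). The previous dimension-independent guarantee was $2^{N-1}$ [14]. That protocol measures each site once, whereas our certification test returns to one site.

The second result requires no entangling gates. Let $h$ be the binary entropy and $h^{-1}:[0,1]\to[0,\frac12]$ its inverse.

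**Theorem 2 (Single-qubit protocol; informal).** *For every $n$-qubit pure state, there is a $1$-protocol such that, for every parameterization and every $j$,*

$$
\lambda_j\ge\max\left\{\frac1{n+1},\;h^{-1}\!\left(\frac{\log(j+1)}{n+1}\right)\right\}.
$$

*In particular, for $m\ge2$,*

$$
\bar\Lambda=O\!\left(\frac n{\log m}\log\frac{4n}{\log m}\right).
$$

The average overhead is therefore $o(n)$ when $m=n^{\omega(1)}$, and $O(1)$ when $m=2^{\Omega(n)}$. For the pairing protocol with $r=\lceil\log n\rceil$, the same method gives $\bar\Lambda=O(n/\log(mn))$. Appendix C proves these bounds.

The last result shows that a polynomial dependence on $n/r$ is necessary.

**Theorem 3 (Lower bound; informal).** *For all $1\le r\le n$, there is an $n$-qubit pure-state model on which every $r$-protocol has*

$$
\Lambda\ge\bar\Lambda=\Omega\!\left(\Big(\frac n{r+\log n}\Big)^{1/3}\right).
$$

The protocol may know the entire model and may choose both the block and the measurement order adaptively. See Appendix D.

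*Summary and outlook.—* One joint measurement on $r$ qubits improves the linear overhead guarantee by a factor of order $r$, for all pure states. Single-qubit measurements already do better than linear on average when there are many parameters.

Two gaps remain. The exponents in our upper and lower bounds are $1$ and $1/3$. For $r=1$, our worst-direction bound is still linear and improves on $4n$ only in its constant. We have also not treated noise or mixed states.

## Appendix A: Preliminaries on quantum metrology

Regard the Hilbert space as a real space with inner product $\mathrm{Re}\langle\cdot|\cdot\rangle$, and identify quadratic forms on it with symmetric operators. For an orthonormal basis $\{e_z\}$ in which $\psi$ has no zero amplitude, define the *Fisher form*

$$
Q(v)=\sum_z|\langle e_z|\psi\rangle|^2\left(\mathrm{Re}\,\frac{\langle e_z|v\rangle}{\langle e_z|\psi\rangle}\right)^2. \tag{A1}
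$$

For a random choice of basis, $Q$ is the average of these forms. Adding a real multiple of $i\psi$ to $v$ does not change $Q(v)$.

Given $c\in\mathbb R^m$, put $v=(1-|\psi\rangle\langle\psi|)\sum_ic_i\partial_i\psi$. Since $\langle\psi|\partial_i\psi\rangle$ is imaginary,

$$
c^TIc=4Q(v),\qquad c^TJc=4\|v\|^2. \tag{A2}
$$

Hence the $\lambda_j$ are the eigenvalues of $Q$ restricted to an $m$-dimensional real subspace of $\{v:\langle\psi|v\rangle=0\}$.

A *decision-tree basis* is measured site by site, with each local basis determined by the earlier outcomes. A basis is *flat* for a vector if all its amplitudes have the same modulus.

**Lemma S1 (Flat bases; cf. [2,10]).** *Any two nonzero vectors on finitely many finite-dimensional sites have a common flat decision-tree basis.*

*Proof.* Normalize the vectors and let $\rho,\rho'$ be their reduced states on the first site, of dimension $d$. Every complex square matrix is unitarily similar to a matrix with equal diagonal entries [15]. Apply this to $\rho+i\rho'$. In the resulting basis, every outcome has probability $1/d$ for both vectors. Continue with the two conditional vectors on the remaining sites. ∎

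## Appendix B: Pairing protocol

### 1. Results and remarks

Consider $N$ sites of dimensions $d_1,\dots,d_N\ge2$, and let $D=\prod_kd_k$. Label the outcomes of site $k$ by an abelian group $G_k$ of order $d_k$.

Fix a decision-tree basis that is flat for $\psi$, called the *reference basis*. Given outcomes $x$ on the first $k-1$ sites, write $\{e_{a|x}\}_{a\in G_k}$ for the reference basis of site $k$. For any vector $v$, let $v_x$ be the unnormalized vector left on the unmeasured sites after outcomes $x$. Thus

$$
v_x=\sum_a e_{a|x}\otimes v_{xa},\qquad \|\psi_{xa}\|^2=\frac1{d_1\cdots d_k}.
$$

For every such $x$ and every unordered pair $\{a,b\}$, including $a=b$, fix a decision-tree basis $\mathcal T_{x,ab}$ of sites $k+1,\dots,N$ that is flat for $\psi_{xa}$ and $\psi_{xb}$. For $k=N$, this is the trivial basis of $\mathbb C$.

For $s\in G_k$, the measurement $\mathcal M_{k,s}$ has three steps.

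1. Measure sites $1,\dots,k-1$ in the reference basis, obtaining $x$.
2. Partition $G_k$ into the sets $\{a,b\}$ with $a+b=s$. Measure site $k$ in the basis consisting of $(e_{a|x}\pm e^{i\phi}e_{b|x})/\sqrt2$ for each set with $a\ne b$, in either fixed order, and $e_{a|x}$ for each set with $a=b$.
3. Measure the remaining sites in $\mathcal T_{x,ab}$, where $\{a,b\}$ is the observed set.

Only finitely many $\phi\in[0,2\pi)$ give some outcome zero probability under $\psi$. Fix any other value.

**Theorem S2 (Quantum metrology with the pairing protocol).** *For every pure-state model through $\psi$, the following hold.*

*(a) Choosing $k$ uniformly and then $s\in G_k$ uniformly gives $I\succeq J/(2N)$.*

*(b) For $n$ qubits and $1\le r\le n$, there is an $r$-protocol with at most $r-1$ two-qubit gates and $I\succeq J/(2\lceil n/r\rceil)$.*

*(c) If the sites are $n$ qubits, choosing uniformly among $\mathcal M_{n,0},\mathcal M_{1,1},\dots,\mathcal M_{n,1}$ gives $I\succeq J/(n+1)$.*

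We make two remarks.

- The sites are measured in a fixed order. The measurement depends on $\psi$ but not on its derivatives.
- For qubits, each step needs only one-qubit marginals of at most two conditional states. This is the classical access used in Ref. [10].

### 2. Performance guarantee

Fix $x$ and $\{a,b\}$. For $y\in\mathcal T_{x,ab}$ and $c\in\{a,b\}$, put

$$
\alpha_c=\langle y|\psi_{xc}\rangle,\qquad g_c=\langle y|v_{xc}\rangle/\alpha_c .
$$

Flatness gives $|\alpha_c|^2=1/D$. Define a real-linear map $O_{ab}$ on the last $N-k$ sites by

$$
\langle y|O_{ab}u\rangle=-D\,\alpha_a\alpha_b\,\overline{\langle y|u\rangle}.
$$

We suppress its dependence on $x$. It is an orthogonal involution, hence symmetric, and $O_{ab}=O_{ba}$.

**Lemma S3 (Fisher form of a pairing).** *The Fisher form of $\mathcal M_{k,s}$ is*

$$
Q_{k,s}(v)=\frac14\,\mathbb E_{x,a,y}\,|g_a+\overline{g_b}|^2
=\frac14\sum_{x,a}\|v_{xa}-O_{ab}v_{xb}\|^2, \tag{B1}
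$$

*where $b=s-a$ and the expectation is uniform.*

*Proof.* First let $a\ne b$, fix $x,y$, and write $e^{i\gamma}=\pm e^{-i\phi}\alpha_b/\alpha_a$. The outcome with this sign has probability $(2/D)\cos^2(\gamma/2)$. The amplitude ratio in (A1) is

$$
\frac{g_a+e^{i\gamma}g_b}{1+e^{i\gamma}}
=\frac{g_a+g_b}2-i\tan(\gamma/2)\,\frac{g_a-g_b}2 .
$$

With $A=\mathrm{Re}(g_a+g_b)/2$ and $B=\mathrm{Im}(g_a-g_b)/2$, the outcome contributes

$$
\frac2D\big(A\cos(\gamma/2)+B\sin(\gamma/2)\big)^2 .
$$

Changing the sign replaces $\gamma$ by $\gamma+\pi$. The two outcomes together therefore contribute

$$
\frac2D(A^2+B^2)=\frac{|g_a+\overline{g_b}|^2}{2D}.
$$

Assign half of this to each ordering of the pair.

If $a=b$, the single outcome contributes $(\mathrm{Re}\,g_a)^2/D=|g_a+\overline{g_a}|^2/(4D)$. There are $D$ triples $(x,a,y)$, which proves the first equality. The second follows from $\langle y|v_{xa}-O_{ab}v_{xb}\rangle=\alpha_a(g_a+\overline{g_b})$. ∎

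*Proof of Theorem S2.* For a string $x$ of any length, define

$$
f(x)=\langle\psi_x|v_x\rangle/\|\psi_x\|^2 .
$$

Flatness gives

$$
\mathbb E_af(xa)=f(x),\qquad \mathbb E_y\,g_a=f(xa),\qquad \mathbb E_{|x|=N}|f(x)|^2=\|v\|^2 .
$$

Thus $f$ is a martingale along a uniformly random string, starting at $\langle\psi|v\rangle$. Suppose $\langle\psi|v\rangle=0$, and set

$$
\delta_0=\mathbb E_{|x|=N}\big(\mathrm{Re}f(x)\big)^2,\qquad
\delta_k=\mathbb E_{|x|=k-1}\mathrm{Var}_a\big[\mathrm{Im}f(xa)\big]\quad(1\le k\le N).
$$

Orthogonality of martingale increments gives

$$
\|v\|^2=\delta_0+\delta_1+\dots+\delta_N. \tag{B2}
$$

Applying Jensen's inequality over $y$ in (B1),

$$
Q_{k,s}(v)\ge\frac14\,\mathbb E_{x,a}\big|f(xa)+\overline{f(xb)}\big|^2,\qquad b=s-a. \tag{B3}
$$

**(a)** Let $Q_k=\mathbb E_sQ_{k,s}$. When $s$ is uniform, $a$ and $b$ are independent and uniform. Separating imaginary and real parts in (B3) gives

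$$
2Q_k(v)\ge\delta_k+\mathbb E_{x,a}\big(\mathrm{Re}f(xa)\big)^2+\mathbb E_x\big(\mathrm{Re}f(x)\big)^2 .
$$

For $k=N$, the middle term is $\delta_0$. By (B2), $2\sum_kQ_k(v)\ge\|v\|^2$. The protocol has Fisher form $\frac1N\sum_kQ_k$, so (A2) proves the claim.

**(b)** Group the qubits into $N=\lceil n/r\rceil$ consecutive blocks of size at most $r$. Construct the reference basis and all $\mathcal T_{x,ab}$ qubit by qubit, using Lemma S1. Label each block by its outcome strings under bitwise addition. Steps 1 and 3 then use only single-qubit measurements, and (a) gives the bound.

It remains to count the gates in step 2. None is needed if $s=0$. Otherwise, let $j$ be the first position in the block with $s_j=1$. Measure the earlier positions in the reference basis, and rotate qubit $j$ so that it holds its reference label $a_j$ in the computational basis.

For $i>j$ in increasing order, we record the bit $a_i\oplus s_ia_j$ as follows. The bits already recorded, together with $a_j$, determine $a_1,\dots,a_{i-1}$, and hence the reference basis of qubit $i$. One gate controlled by qubit $j$ can therefore map the reference vector labelled $a_i$ to $|a_i\oplus s_ia_j\rangle$. Apply it and measure qubit $i$.

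The completed record specifies exactly the pair $\{a,a\oplus s\}$. Measuring qubit $j$ in the basis $(|0\rangle\pm e^{i\phi}|1\rangle)/\sqrt2$ finishes step 2. At most $r-1$ two-qubit gates have been used.

**(c)** For qubits, (B3) gives $Q_{k,1}(v)\ge\delta_k$ and $Q_{n,0}(v)\ge\delta_0$. Sum these and apply (B2) and (A2). ∎

**Corollary S4 (Dimension-independent certification).** *Every $N$-site pure state $\psi$ has an adaptive local test that always accepts $\psi$ and rejects any state $\rho$ with probability at least $(1-\langle\psi|\rho|\psi\rangle)/(2N)$.*

*Proof.* Choose $k,s$ as in (a). In step 2, measure only which subspace $\mathrm{span}\{e_{a|x},e_{b|x}\}$ contains site $k$. After step 3, accept if site $k$ passes the projection onto the state proportional to $\alpha_ae_{a|x}+\alpha_be_{b|x}$. The state $\psi$ always passes.

For a unit input $v$, each $x$, $y$ and pair $a\ne b$ contributes $|g_a-g_b|^2/(2D)$ to the rejection probability. Given $k$, that probability is therefore

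$$
\tfrac14\,\mathbb E|g_a-g_b|^2\ge\tfrac12\,\mathbb E_{x,a}|f(xa)-f(x)|^2 .
$$

The right sides sum over $k$ to $\frac12(1-|\langle\psi|v\rangle|^2)$. Average over $k$, and extend to mixed inputs by linearity. ∎

## Appendix C: Protocols with many parameters

### 1. Results and remarks

**Theorem S5 (Spectrum of the Fisher information).** *For every pure-state model and every $j\le m$, the following hold.*

*(a) The single-qubit protocol of Theorem S2(c) satisfies*

$$
\lambda_j\ge h^{-1}\!\left(\frac{\log(j+1)}{n+1}\right).
$$

*(b) If all $d_k\le d$, the protocol of Theorem S2(a) satisfies*

$$
\lambda_j\ge\frac{\ln(j+1)-2}{2N\ln(Nd)} .
$$

The bounds on $\bar\Lambda$ in the main text follow from this theorem and Theorem S2.

- **Single-qubit protocol.** Let $m>n^2$. The indices $j\le m/n^2$ contribute at most $(n+1)/n^2$ to $\bar\Lambda$. Applying (a) to the others gives
$$
\bar\Lambda\le\frac2n+\left[h^{-1}\!\left(\frac{\log(m/n^2)}{n+1}\right)\right]^{-1}.
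$$
Since $h^{-1}(u)=\Omega(u/\log(2/u))$, this proves the bound in Theorem 2 for $m>n^4$. For $m\le n^4$, it follows from $\bar\Lambda\le n+1$.

- **One block of $r=\lceil\log n\rceil$ qubits.** Here $N\ln(Nd)=O(n)$. If $m>n^2$, the indices $j\le m/n$ contribute at most $2$, and (b) bounds the remaining contribution by $O(n/\log m)$. If $m\le n^2$, use $\bar\Lambda\le2N$. In both cases $\bar\Lambda=O(n/\log(mn))$.

### 2. Performance guarantee

The proof bounds a partition function of the Fisher form. All traces below are over real spaces.

**Lemma S6.** *Let $H^{(1)}=Q_{n,0}+\sum_kQ_{k,1}$ for qubits, and $H^{(2)}=2\sum_kQ_k$ for general sites. For $t\ge0$,*

$$
\mathrm{Tr}\,e^{-tH^{(1)}}\le(1+e^{-t})^{n+1},\qquad
\mathrm{Tr}\,e^{-tH^{(2)}}\le2\prod_k\big(1+(d_k-1)e^{-t}\big).
$$

*Proof.* Let $\mathcal K_x$ be the real space containing $v_x$. Then $\mathcal K_x=\bigoplus_a\mathcal K_{xa}$, and $\mathcal K_x=\mathbb C\cong\mathbb R^2$ for complete strings.

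By (B1), the term for site $k$ is a direct sum of operators $A_x$ on the spaces $\mathcal K_x$ with $|x|=k-1$. Each $H^{(i)}$ is therefore the value at the empty string of a recursion

$$
H_x=A_x+\bigoplus_aH_{xa}.
$$

The Golden–Thompson inequality states that $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$ for symmetric $X,Y$ [16]. If every diagonal block of $e^{-tA_x}$ is at most $c$ times the identity, it gives

$$
\mathrm{Tr}\,e^{-tH_x}\le c\sum_a\mathrm{Tr}\,e^{-tH_{xa}}. \tag{C1}
$$

For $H^{(1)}$, place $Q_{n,0}$ at the complete strings. On each it is a rank-one projector on $\mathbb R^2$, so the initial trace is $1+e^{-t}$. At the other strings,

$$
A_x=\frac12\begin{pmatrix}1&-O_{01}\\-O_{01}&1\end{pmatrix}
$$

is a projector. The diagonal blocks of $e^{-tA_x}$ equal $(1+e^{-t})/2$. Applying (C1) at all $n$ levels proves the first bound.

For $H^{(2)}$, we have $H_x=0$ at complete strings, so the initial trace is $2$. Averaging (B1) over $s$ and expanding the square gives $A_x=1-T$, where $T$ has blocks $T_{ab}=O_{ab}/d_k$. This symmetric operator is an average over $s$ of orthogonal maps, so $\|T\|\le1$. Its diagonal blocks and those of its square satisfy

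$$
T_{aa}\preceq\frac1{d_k},\qquad (T^2)_{aa}=\frac1{d_k^2}\sum_bO_{ab}O_{ba}=\frac1{d_k}.
$$

For $|u|\le1$, the exponential series gives $e^{tu}\le1+tu+(e^t-1-t)u^2$. Hence (C1) holds with

$$
c=e^{-t}\left(1+\frac{e^t-1}{d_k}\right)=\frac{1+(d_k-1)e^{-t}}{d_k}.
$$

Iterating proves the second bound. ∎

*Proof of Theorem S5.* Let $Q$ be the Fisher form of the protocol. Take the span of $i\psi$ and the tangent eigenvectors belonging to $\lambda_1,\dots,\lambda_j$. On this $(j+1)$-dimensional real space, $Q(v)\le\lambda_j\|v\|^2$. By the min–max principle, $Q$ has at least $j+1$ eigenvalues that are at most $\lambda_j$.

In (a), $Q=H^{(1)}/(n+1)$. Lemma S6 gives

$$
j+1\le\big[e^{t\lambda_j}(1+e^{-t})\big]^{n+1}.
$$

There is nothing to prove if $\lambda_j\ge\frac12$. Otherwise, $\lambda_j>0$ by Theorem S2, and we take $e^{-t}=\lambda_j/(1-\lambda_j)$. The bracket becomes $2^{h(\lambda_j)}$, proving (a).

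In (b), $Q=H^{(2)}/(2N)$. Taking $t=\ln(Nd)$ gives

$$
(j+1)e^{-2Nt\lambda_j}\le2(1+1/N)^N\le e^2,
$$

which rearranges to the claim. ∎

## Appendix D: Lower bound for few-qubit measurements

### 1. Results and remarks

**Theorem S7.** *There is a universal $c>0$ such that, for all $1\le r\le n$, some $n$-qubit pure-state model with $J\succ0$ has*

$$
\bar\Lambda\ge c\left(\frac n{r+\log n}\right)^{1/3}
$$

*for every $r$-protocol.*

We encode a random vector $t$ so that every $r$-protocol reveals most of it. We then construct a pure-state model whose parameters behave as phases conjugate to $t$. The CFI about these phases is bounded by the remaining uncertainty in $t$. Ref. [10] uses a related loss of coherence, in random superpositions of product states, against nonadaptive measurements.

### 2. Proof of the lower bound

Set

$$
\ell=3r+8\lceil\log n\rceil,\qquad q=\lfloor(n/\ell)^{1/3}\rfloor,\qquad m=\ell q .
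$$

Since $\bar\Lambda\ge1$, we may assume that $n/\ell$ exceeds a large constant. In particular, $m\le n$.

Let $\pi$ be the standard Gaussian on $\mathbb R^m$ conditioned on $[-1,1]^m$. Its coordinates are independent and centered, with a constant variance $\kappa>0$. Divide them into $\ell$ groups of size $q$. To each triple $a<b<c$ within a group, assign its own qubit in the state

$$
\tfrac12\Big[1+\tfrac14(t_a\sigma^x+t_b\sigma^y+t_c\sigma^z)\Big].
$$

This uses $\ell\binom q3\le n$ qubits. Make the other qubits maximally mixed, and call the product state $\rho(t)$. Every factor has eigenvalues in $[\frac14,\frac34]$.

A *record* is a unit vector $x$ on a set $S$ of qubits, with $\ell\le n-|S|\le\ell+r$, that is a tensor product of single-qubit vectors and at most one joint vector on at most $r$ qubits. Define

$$
p_x(t)=\langle x|\rho_S(t)|x\rangle,\qquad
\mu_a(x,\beta)=\mathbb E_\pi\big[(t_a-\beta)^2p_x(t)\big].
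$$

**Lemma S8 (Every record localizes $t$).** *There is a universal $C$ such that every record $x$ admits $\beta_1,\dots,\beta_m\in[-1,1]$ with*

$$
\sum_a\mu_a(x,\beta_a)\le C\ell\;\mathbb E_\pi p_x(t).
$$

*Proof.* We use two standard facts. Suppose a probability measure $\nu$ has density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq A\succeq1$ for a fixed matrix $A$. Then $\mathrm{Cov}_\nu\preceq A^{-1}$ [17]. Also, every $1$-Lipschitz function $F$ satisfies $\nu(F\ge\mathbb E_\nu F+\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$ [18].

Let $\nu$ be $\pi$ reweighted by only the single-qubit factors of $p_x$. A nonconstant factor has the form $\frac12(1+u\cdot t/4)$, where $u$ is a unit vector supported on the qubit's triple. Its negative logarithm has Hessian

$$
\frac{uu^T}{(4+u\cdot t)^2}\succeq\frac{uu^T}{36}.
$$

The two facts therefore apply with $A=1+\frac1{36}\sum uu^T$.

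At most $\ell+2r\le2\ell$ triples are missing from this sum. Add an arbitrary unit vector on each missing triple, obtaining $A'$. The matrix $A^{-1}-A'^{-1}$ has rank at most $2\ell$ and norm at most one, so

$$
\mathrm{Tr}A^{-1}\le\mathrm{Tr}A'^{-1}+2\ell .
$$

Within one group, consider $W=\sum_Ru_Ru_R^T$, summed over all its triples $R$. Let $P$ project onto eigenvectors for the $s$ smallest eigenvalues of $W$, and let $P_R$ be its principal submatrix on $R$. The eigenvalues of $P_R$ lie in $[0,1]$, so $u_R^TPu_R\ge\det P_R$. Therefore

$$
\mathrm{Tr}(PW)\ge\sum_R\det P_R=\binom s3,
$$

because the sum of the principal minors of order three is the third elementary symmetric polynomial in the eigenvalues. The $s$-th smallest eigenvalue of $W$ is thus at least $(s-1)(s-2)/6$.

The matrix $A'$ is block diagonal over the groups, so

$$
\mathrm{Tr}A^{-1}\le2\ell+\ell\sum_{s\ge1}\frac1{1+(s-1)(s-2)/216}\le C_0\ell .
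$$

Take $\beta=\mathbb E_\nu t$. Then $\mathbb E_\nu\|t-\beta\|\le\sqrt{C_0\ell}$.

The joint factor of $p_x$ varies with $t$ by a ratio of at most $3^r$. The full posterior $\nu_x\propto p_x\pi$ therefore satisfies $\nu_x\le3^r\nu$, and

$$
\nu_x\big(\|t-\beta\|\ge\sqrt{C_0\ell}+\tau\big)\le\min\{1,\,3^re^{-\tau^2/2}\}.
$$

Integrating gives $\mathbb E_{\nu_x}\|t-\beta\|^2=O(\ell+r)=O(\ell)$, which is the claim. ∎

The next lemma transfers this property to vectors on the same $n$ qubits. Put $t_0=1$.

**Lemma S9 (Transfer to pure states).** *There are vectors $w_0,\dots,w_m$ such that:*

*(i) $|\langle w_a|w_b\rangle-\mathbb E_\pi t_at_b|\le n^{-2}$ for all $0\le a,b\le m$;*

*(ii) $\|\langle x|(w_a-\beta w_0)\|^2\le8\mu_a(x,\beta)+4^{-n}$ for all records $x$, all $a\ge1$ and all $\beta\in[-1,1]$.*

*Proof.* Draw centered, jointly circular complex Gaussian vectors with

$$
\mathbb E\,|w_a\rangle\langle w_b|=\Sigma_{ab}:=\mathbb E_\pi[t_at_b\rho(t)].
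$$

This block matrix is positive semidefinite, so it is a valid covariance. By Wick's formula, $\langle w_a|w_b\rangle$ has mean $\mathbb E_\pi t_at_b$ and variance $\mathrm{Tr}(\Sigma_{aa}\Sigma_{bb})\le(3/4)^n$. Chebyshev's inequality and a union bound give (i) with probability $1-o(1)$.

Fix $x,a,\beta$, and write $\mu=\mu_a(x,\beta)$. The Gaussian vector $\xi=\langle x|(w_a-\beta w_0)$ has covariance

$$
\mathbb E_\pi\big[(t_a-\beta)^2p_x(t)\rho_{S^c}(t)\big].
$$

This has trace $\mu$ and norm at most $(3/4)^\ell\mu$. Call its eigenvalues $\eta_i$, and take $s=(4/3)^\ell/(2\mu)$. Since $s\eta_i\le\frac12$,

$$
\mathbb E\,e^{s\|\xi\|^2}=\prod_i(1-s\eta_i)^{-1}\le e^{2s\mu}.
$$

Markov's inequality gives

$$
\Pr\big(\|\xi\|^2>4\mu\big)\le e^{-(4/3)^\ell}\le e^{-2^rn^3}.
$$

Take $4^{-n}$-nets for $\beta$ and for each tensor factor of $x$. Including the choices of $a$, $S$ and the joint block, there are $\exp(O(2^rn+n^2))$ net points. With probability $1-o(1)$, the bound $\|\xi\|\le2\sqrt\mu$ holds at all of them.

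Every record is within distance $n4^{-n}$ of a net record on the same set. Under (i), both $\|\xi\|$ and

$$
\sqrt\mu=\big\|(t_a-\beta)\rho_S(t)^{1/2}x\big\|_{L^2(\pi)}
$$

are $O(1)$-Lipschitz in $(x,\beta)$. Thus $\|\xi\|\le2\sqrt\mu+O(n4^{-n})$ everywhere, which implies (ii) for large $n$. ∎

*Proof of Theorem S7.* Let $\psi(\theta)$ be the normalization of

$$
w_0+i\sum_{a=1}^m\theta_aw_a,
$$

and take $\theta^0=0$. By (i), $J$ is within $O(1/n)$ of $4\kappa$ times the identity in operator norm. In particular, $J\succeq\kappa$.

We bound $\mathrm{Tr}\,I$ for an arbitrary $r$-protocol. The CFI is an average over the random seed, so we may fix the seed. Refining outcomes cannot reduce the CFI, so we may also assume that each step has rank-one measurement operators.

Consider the protocol just before the first step that would leave fewer than $\ell$ qubits unmeasured. Its histories up to that point form a measurement $\{c_x|x\rangle\langle x|\otimes1\}$, where each $x$ is a record. Completeness gives

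$$
\sum_xc_x\,p_x(t)=1,\qquad\sum_xc_x\le2^n .
$$

Let $M_z$ be the operator of a final outcome $z$ extending history $x$, and take $\beta_a=\beta_a(x)$ from Lemma S8. Up to an additive constant independent of $z$, the score $\partial_a\ln p_z$ equals

$$
\frac{2\,\mathrm{Re}\,\langle w_0|M_z|\,i(w_a-\beta_aw_0)\rangle}{\langle w_0|M_z|w_0\rangle}.
$$

The term containing $\beta_a$ contributes nothing, because $\beta_a$ is real.

The variance $I_{aa}$ is at most the second moment of this expression. Apply Cauchy–Schwarz and sum over the outcomes extending each history to obtain

$$
I_{aa}\le\frac4{\|w_0\|^2}\sum_xc_x\,\big\|\langle x|(w_a-\beta_a(x)w_0)\big\|^2 .
$$

Lemmas S8 and S9 now give

$$
\mathrm{Tr}\,I\le5\sum_xc_x\big(8C\ell\,\mathbb E_\pi p_x+m4^{-n}\big)=O(\ell).
$$

This bound is uniform in the seed, so it also holds for randomized protocols. Hence $\sum_j\lambda_j\le\mathrm{Tr}\,I/\kappa=O(\ell)$. By the inequality between arithmetic and harmonic means,

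$$
\bar\Lambda\ge\frac m{\sum_j\lambda_j}=\Omega(q).
$$

The definition of $q$ gives the stated bound. ∎
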